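# Model Selection with Re-estimated Factors: A Consistency Threshold and an Optimality Property of Leave-One-Out Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-$d$-out cross-validation selects the relevant factors of a factor-augmented regression consistently when principal components are extracted once, from the whole sample. This paper asks what happens when they are extracted anew from each construction sample. We assume serially independent data, independent strong factors of distinct strengths, no observed regressors and $\sqrt T/N\to0$. Each irrelevant factor has an explicit rotation variance $v_j$, which we take to differ from the error variance $\sigma^2$. With long validation periods, Monte Carlo, recursive and rolling validation retain exactly the irrelevant factors with $v_j>\sigma^2$. If there is such a factor, no data-independent scheme with growing construction samples and no dominant validation period is consistent. Moreover, the usual ranking of schemes is reversed. Among leave-$d$-out schemes that are balanced or leave out at least half of the data, the largest limiting probability of discarding that factor is $P\{\chi_1^2\le 2\sigma^2/(\sigma^2+v_j)\}$, and leave-one-out attains it. An encompassing rule based on the same out-of-sample forecasts restores consistency.

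**Keywords:** Factor models, consistent model selection, cross-validation, recursive forecasts, rotation error.
**JEL classification:** C38, C52, C53.

## 1 Introduction

Users of factor-augmented regression (FAR) models usually extract a few principal components from a large panel and then decide which of them drive the dependent variable. Groen and Kapetanios (2013) gave consistent information criteria for this decision. Djogbenou (2019) showed that leave-one-out cross-validation is inconsistent, and that leave-$d$-out cross-validation is consistent when the construction sample is small relative to both dimensions of the panel. This agrees with the theory for observed regressors, where leaving out more data improves identification (Shao, 1993; Zhang, 1993).

In Djogbenou's criterion, the factors are extracted once from all $T$ periods, and only the regression is refitted. It is natural to refit both steps. Moscovich and Rosset (2022) recommend doing so for any unsupervised preprocessing, and a real-time forecasting exercise cannot use factors estimated from future data. We therefore ask whether cross-validation still identifies the relevant factors when they are re-estimated and, if it does not, which way of splitting the data does best.

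We answer both questions for serially independent data with independent strong factors and no observed regressors. Let $\ell_1>\dots>\ell_r$ be the factor strengths, $\alpha$ the regression coefficients and $\sigma^2$ the error variance. For an irrelevant factor $j$, define the rotation variance

$$v_j=\sum_{k:\,\alpha_k\ne0}\alpha_k^2\Big(\frac{\ell_j}{\ell_j-\ell_k}\Big)^2. \tag{1}$$

The boundary case $v_j=\sigma^2$ is excluded from our first two theorems.

Theorem 1 concerns schemes that devote almost all the data to validation. With probability tending to one, they select the relevant factors together with the irrelevant ones for which $v_j>\sigma^2$.

Theorem 2, the main result, shows that a different splitting scheme cannot repair this. The impossibility holds for arbitrary data-independent construction samples and weights, subject to a mild regularity condition. For leave-$d$-out schemes that are balanced or have $d\ge T/2$, we find the exact best limiting probability of discarding those factors. The optimization is over the splitting ratio, the number of splits and their overlaps, with construction samples tending to infinity. Leave-one-out attains the optimum, whereas the scheme that is consistent with full-sample factors succeeds with limiting probability zero.

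Theorem 3 gives a rule that uses only out-of-sample forecasts and is consistent on both sides of the threshold.

The source of the effect is classical. Helland and Almøy (1994) derived the first-order prediction error of principal component regression with a fixed number of regressors. Their formula contains eigenvalue-gap terms like (1), and it shows that dropping irrelevant components can worsen prediction. Since cross-validation with long validation samples tends to find the better predictor (Yang, 2007), Theorem 1 is what one would expect from that formula. Theorem 2 does not follow from a comparison of risks, because it requires the distribution of the criterion under arbitrary schemes. Zhang (1993) computed limiting selection probabilities for particular schemes with observed regressors. We know of no earlier result that optimizes such a probability over schemes with estimated factors.

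In related work, Hornung et al. (2015) measure empirically how computing principal components outside the folds affects the estimated prediction error. Gonçalves, McCracken, and Perron (2017) justify tests of equal accuracy with recursively estimated factors. Jiang and Yamagata (2026) study the effect of close eigenvalues on inference. These papers do not study consistent selection among re-estimated factors.

Section 2 gives the settings and assumptions, Section 3 the results, and Section 4 a numerical illustration. Section 5 concludes. All proofs are in the Appendix.

## 2 Settings and Assumptions

We observe $y_t$ and the $N$-vector $X_t$, where

$$y_t=\alpha'F_t+\varepsilon_t,\qquad X_t=\Lambda F_t+e_t,\qquad t=1,\dots,T.$$

The vector $\alpha$ is fixed and the number $r$ of factors is known. Write $M=\{1,\dots,r\}$, $m_0=\{k:\alpha_k\ne0\}$ and $J_0=M\setminus m_0$. We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm and $K$ for a generic constant.

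**Assumption 1. (factor model and errors)**

(a) $(F_t,e_t,\varepsilon_t)$ is i.i.d. over $t$. Its three parts are independent and have mean zero.

(b) The components of $F_t$ are independent with unit variance, and $\mathrm E\varepsilon_t^2=\sigma^2>0$. The law of $(F_t,\varepsilon_t)$ is fixed and has all moments.

(c) $\Lambda$ is nonrandom and $\Lambda'\Lambda/N=\operatorname{diag}(\ell_1,\dots,\ell_r)$, with fixed $\ell_1>\dots>\ell_r>0$.

(d) $\sup_{i,N}\mathrm E|e_{it}|^q<\infty$ for every $q$, and the eigenvalues of $\Sigma_e=\mathrm Ee_te_t'$ are bounded.

(e) $N,T\to\infty$ with $\sqrt T/N\to0$.

Parts (b) and (c) identify each factor up to sign, so $m_0$ is the smallest correct set in the sense of Djogbenou (2019). Part (d) allows cross-sectional dependence and heteroscedasticity. Part (e) is the rate condition of Bai and Ng (2006).

Let $c\subset\{1,\dots,T\}$ be a construction sample of size $n=|c|$. Put $x_t=X_t/\sqrt N$, $S_c=n^{-1}\sum_{t\in c}x_tx_t'$ and $h_c=n^{-1}\sum_{t\in c}x_ty_t$. Let $(\hat\ell_j,\hat p_j)$ be the $j$th eigenpair of $S_c$. The $j$th factor is estimated by $\hat p_j'x_t/\hat\ell_j^{1/2}$, both inside and outside $c$. These estimates are orthonormal in $c$, so the least-squares forecast of $y_t$ from the set $m\subset M$ is

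$$\hat y_m(c,t)=\sum_{j\in m}\hat y_j(c,t),\qquad \hat y_j(c,t)=\hat\beta_j(c)'x_t,\qquad \hat\beta_j(c)=\hat\ell_j^{-1}\hat p_j\hat p_j'h_c .$$

To ensure that moments exist, we set $\hat\beta_j(c)=0$ if $\hat\ell_j<1/n$. This happens with probability $O(n^{-q})$ for every $q$.

A *scheme* is a set of nonnegative weights $w(c,t)$ on pairs with $t\notin c$, which sum to one and do not depend on the data. Let $\langle\cdot\rangle$ denote the weighted average over these pairs. The selected model $\hat m$ minimizes

$$CV(m)=\big\langle (y_t-\hat y_m)^2\big\rangle,\qquad m\subset M .$$

Let $a_c\in\mathbb R^T$ have entries $1/|c|$ on $c$ and zero elsewhere. Define

$$G=\langle a_ca_c'\rangle,\qquad C=\langle a_ca_{\{t\}}'\rangle,\qquad w_t=\sum_cw(c,t),\qquad g_t=\sum_c\frac{w(c,t)}{|c|}.$$

Also let $w=(w_1,\dots,w_T)'$, $g=\sum_tg_t=\operatorname{Trace}(G)$ and $\delta=g+\|C\|$.

**Assumption 2. (validation scheme)**

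(a) The size $\underline n$ of the smallest construction sample tends to infinity.

(b) $\max_tw_t\to0$, $\ \max_tg_t/g\to0$ and $\max_tw_tg_t/\delta^2\to0$.

Part (b) says that no single validation period dominates the criterion.

A *leave-$d$-out scheme* is given by any collection $\mathcal R$ of $b\ge1$ validation sets $s$ of size $d$. Each set is predicted from its complement, of size $\kappa=T-d$, and all forecasts have equal weight. We call the scheme *balanced* if

$$\omega_T=T\sum_t(w_t-1/T)^2\to0 .$$

Leave-one-out, exhaustive leave-$d$-out, and single or repeated multifold cross-validation with equal folds all have $\omega_T=0$. If $\kappa\to\infty$ and the scheme is balanced or has $d\ge\kappa$, then Assumption 2 holds, because $g_t=w_t/\kappa$ and $\max_tw_t=o(T^{-1/2})$.

In the *Monte Carlo* version, the $b$ sets are drawn independently and uniformly. For that version we verify the conditions on the scheme in probability. The conclusions then follow by conditioning on the scheme and passing to almost surely convergent subsequences.

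## 3 Model Selection

### 3.1 Expansion of the Criterion

For $j\in J_0$, define

$$\xi_{jt}=F_{jt}\varepsilon_t,\qquad \eta_{jt}=F_{jt}\sum_{k\in m_0}\frac{\alpha_k\ell_j}{\ell_j-\ell_k}F_{kt},\qquad u_{jt}=\xi_{jt}+\eta_{jt},$$

and stack them in $T$-vectors $\xi_j,\eta_j,u_j$. The variables $\xi_{jt},\eta_{jt}$, $j\in J_0$, are centered and mutually uncorrelated, with variances $\sigma^2$ and $v_j$. Let

$$D_j=\eta_j'G\eta_j-\xi_j'G\xi_j+2u_j'C\xi_j. \tag{2}$$

Let $D_j^*$ be the same expression with all $\xi_{jt},\eta_{jt}$ replaced by independent centered Gaussian variables with the same variances.

**Lemma 3.1.** *Suppose that Assumptions 1–2 hold. Then $P(m_0\subset\hat m)\to1$ and, for every $J\subset J_0$,*

$$CV(m_0\cup J)=CV(m_0)-\sum_{j\in J}D_j+o_P(\delta). \tag{3}$$

*If also $v_j\ne\sigma^2$ for all $j\in J_0$, then*

$$P(\hat m\cap J=\emptyset)-\prod_{j\in J}P(D_j^*\le0)\to0. \tag{4}$$

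Including factor $j$ makes the forecast load on $F_{jt}$ with the usual estimation error $a_c'\xi_j$. Excluding it leaves a loading $-a_c'\eta_j$, because the estimated relevant factors are slightly rotated toward factor $j$. Since $C$ has a zero diagonal, $\mathrm ED_j=(v_j-\sigma^2)g$.

With full-sample factors, the squared rotation error is of order $1/T$, and a small construction sample makes the estimation error dominate it. With re-estimated factors, shrinking the construction sample inflates both errors at the same rate.

### 3.2 Schemes with Long Validation Periods

Let $\kappa\to\infty$, $\kappa/T\to0$ and $d=T-\kappa$. We consider three schemes:

- **(S1)** Monte Carlo leave-$d$-out, with $b\to\infty$.
- **(S2)** Recursive validation, with equal weights on $t=\kappa+1,\dots,T$ and $c=\{1,\dots,t-1\}$.
- **(S3)** Rolling validation, with the same weights and $c=\{t-\kappa,\dots,t-1\}$.

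Scheme (S1) covers the choices of $\kappa$ and $b$ in Djogbenou (2019, Theorem 1). Scheme (S2) is a form of predictive least squares, whose consistency with observed regressors is studied by Wei (1992). Let

$$J_+=\{j\in J_0:v_j>\sigma^2\}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $v_j\ne\sigma^2$ for all $j\in J_0$. Under each of (S1)–(S3),*

$$P(\hat m=m_0\cup J_+)\to1 .$$

These schemes are therefore consistent if and only if $J_+$ is empty. Failure does not require close eigenvalues. If $m_0$ is nonempty and an irrelevant factor is stronger than all the relevant ones, then $v_j>\|\alpha\|^2$. That factor is retained whenever the population $R^2$ is at least one half.

### 3.3 The Best Validation Scheme

Let $\Psi(x)=P(\chi_1^2\le x)$, which is zero for $x\le0$, and let $\rho_j=\sigma^2/(\sigma^2+v_j)$.

**Theorem 2.** *Suppose that Assumption 1 holds and $v_j\ne\sigma^2$ for all $j\in J_0$.*

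*(a) For every scheme satisfying Assumption 2,*

$$\limsup P(\hat m=m_0)\le\Psi(1)^{|J_+|}.$$

*(b) For every leave-$d$-out scheme with $\kappa\to\infty$ that is balanced or has $d\ge\kappa$,*

$$\limsup P(\hat m\cap J_+=\emptyset)\le\prod_{j\in J_+}\Psi(2\rho_j).$$

*(c) For Monte Carlo leave-$d$-out with $d/\kappa\to\tau\in[0,\infty)$ and $bd/T\to\infty$, and for every $J\subset J_0$,*

$$P(\hat m\cap J=\emptyset)\to\prod_{j\in J}\Psi\big(2\rho_j-(1-2\rho_j)\tau\big).$$

*The same limit, with $\tau=0$, holds for leave-one-out, which therefore attains the bound in (b).*

By part (a) and Theorem 1, a consistent scheme satisfying Assumption 2 exists if and only if $J_+$ is empty. When $J_+=J_0$, parts (b) and (c) show that leave-one-out maximizes the limiting probability of selecting $m_0$ within the class in (b).

Setting $\rho_j=1$ in (c) gives the penalty $2+\tau$ familiar from observed regressors (Zhang, 1993). For $j\in J_+$ the dependence on $\tau$ changes sign, and the probability reaches zero at $\tau=2\sigma^2/(v_j-\sigma^2)$.

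The restriction in (b) cannot simply be removed. Take a single split with $d\to\infty$ and $d/\kappa\to0$. By (11) below, it discards factor $j$ with limiting probability $1/2$, as a coin toss would. This exceeds $\Psi(2\rho_j)$ when $v_j\ge4\sigma^2$.

### 3.4 A Consistent Out-of-Sample Rule

The obstacle in Theorem 2 comes from ranking subsets by forecast loss. The forecasts themselves still identify $m_0$. In the spirit of forecast encompassing (Chong and Hendry, 1986), regress the error of the full model on the contribution of factor $j$:

$$\hat\rho_j=\frac{\langle\hat y_j(\hat y_M-y_t)\rangle}{\langle\hat y_j^2\rangle},\qquad \tilde m=\{j:\hat\rho_j<g^{1/4}\}.$$

**Theorem 3.** *Suppose that Assumption 1 holds. Under each of (S1)–(S3), $\hat\rho_j\xrightarrow{P}\rho_j$ for $j\in J_0$, and $\hat\rho_k=O_P(\sqrt g)$ for $k\in m_0$. Hence $P(\tilde m=m_0)\to1$.*

For an irrelevant factor, cross-validation asymptotically compares $\hat\rho_j$ with $1/2$. The rule $\tilde m$ lets that cutoff tend slowly to zero.

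## 4 Numerical Illustration

We use $\sigma^2=1$ and the limiting strengths $(144,64,16,1)$ of the simulation design in Djogbenou (2019), treating the loadings as fixed. The first row of Table 1 uses the coefficients of that paper's DGP 2. The second moves the zero coefficient from the last factor to the first.

**Table 1: Limiting probability of selecting $m_0$ with re-estimated factors**

| $\alpha'$ | $v_j$ | Leave-one-out | $d/T=1/10$ | $1/5$ | $1/3$ | $1/2$ | $\to1$ |
|---|---|---|---|---|---|---|---|
| $(1,\frac12,-1,0)$ | 0.005 | 0.842 | 0.853 | 0.865 | 0.885 | 0.916 | 1 |
| $(0,1,\frac12,-1)$ | 4.570 | 0.451 | 0.408 | 0.344 | 0.156 | 0 | 0 |

Note: The entries are computed from Theorems 1 and 2(c). They are not simulated frequencies.

Close eigenvalues lower the threshold considerably. In the application of Djogbenou (2019), the second and third macroeconomic factors explain 9.52% and 8.04% of the panel, and the third is selected while the second is not. With strengths in that ratio and $\alpha_2=0$, formula (1) gives $v_2>\sigma^2$ as soon as $\alpha_3^2/\sigma^2\ge0.025$. This is only indicative, since those data are serially dependent.

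## 5 Conclusion

Under our assumptions, and away from the boundary $v_j=\sigma^2$, cross-validation with re-estimated factors can identify the relevant factors exactly when every rotation variance is below the error variance. For factors above the threshold, no balanced leave-$d$-out scheme with growing construction samples improves on leave-one-out. Those factors do reduce forecast loss, so the failure concerns identification. The boundary case, serial dependence and additional observed regressors remain open.

## 6 Appendix: Proofs of Results in Section 3

We repeatedly use two facts: $\Psi$ is concave on $[0,\infty)$, and $\Psi(x)/\sqrt x$ is nonincreasing. We first state two auxiliary results.

**Lemma 6.1.** *Under Assumptions 1–2, for $j,j'\in J_0$,*

$$\langle\hat y_j\hat y_{j'}\rangle=1\{j=j'\}\,u_j'Gu_j+o_P(\delta), \tag{5}$$

$$\langle\hat y_j(y_t-\hat y_{m_0})\rangle=u_j'C\xi_j+u_j'G\eta_j+o_P(\delta). \tag{6}$$

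*For $m\subset M$ and $k\in m_0$,*

$$CV(m)\xrightarrow{P}\sigma^2+\sum_{i\notin m}\alpha_i^2,\qquad \langle\hat y_k^2\rangle\xrightarrow{P}\alpha_k^2,\qquad \langle\hat y_k(y_t-\hat y_M)\rangle=O_P(\sqrt g+\|w\|). \tag{7}$$

**Lemma 6.2.** *Let $Z_0,\dots,Z_p$ be independent standard normal variables, and let $\mu_0,\dots,\mu_p$ be real numbers with $\mu_0=\max_i\mu_i>0$.*

*(a) Lower some of the positive coefficients $\mu_i$, $i\ge1$, to nonnegative values, and raise $\mu_0$ by at least the total amount removed. For $x\le0$, this does not decrease $P(\sum_i\mu_i(Z_i^2-1)\le x)$.*

*(b) If $\sum_i\mu_i\ge0$ and $\lambda\ge\sum_i\max(\mu_i,0)$, then $P(\sum_i\mu_iZ_i^2\le0)\le\Psi(1-\lambda^{-1}\sum_i\mu_i)$.*

The proof of Lemma 6.2 differentiates in the coefficients and uses unimodality. This method is used by Székely and Bakirov (2003) and Roosta-Khorasani and Székely (2015), and for indefinite forms by Hallman (2024).

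**Proof of Lemma 6.1.** All orders below are uniform over $\underline n\le n\le T$. Assumption 1(e) gives $1/N=o(n^{-1/2})$.

*Part 1: expansion of the coefficients.* Let $p_j$ be the $j$th column of $\Lambda$ divided by $\sqrt{N\ell_j}$. Put

$$\Sigma^0=\sum_j\ell_jp_jp_j',\qquad h^0=\sum_k\alpha_k\sqrt{\ell_k}\,p_k,\qquad z_t=(x_tx_t'-\Sigma^0-\Sigma_e/N,\ x_ty_t-h^0).$$

The $z_t$ are i.i.d. and centered. Give pairs $(A,f)$ the norm $\|A\|_{op}+\|f\|$. All moments of $\|x_t\|$ are bounded uniformly in $N$. The Marcinkiewicz–Zygmund inequality in Hilbert space, applied with the larger Frobenius norm, shows that $\bar z_c=n^{-1}\sum_{t\in c}z_t$ is $O(n^{-1/2})$ in every $L^q$.

Let $4\epsilon$ be the smallest gap among $\ell_1,\dots,\ell_r,0$. Within distance $\epsilon$ of $(\Sigma^0,h^0)$, the map defining $\hat\beta_j$ is

$$(S,h)\mapsto\frac1{2\pi \mathrm i}\oint_{|\lambda-\ell_j|=2\epsilon}\lambda^{-1}(\lambda I-S)^{-1}h\,d\lambda .$$

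The resolvent has norm at most $1/\epsilon$ on the contour. Hence the first three derivatives of this map are bounded uniformly in $N$.

Expand the map around $(\Sigma^0+\Sigma_e/N,h^0)$, and then replace the derivatives by those at $(\Sigma^0,h^0)$. This gives

$$\hat\beta_j(c)=\beta_j^0+\gamma_j+L_j(\bar z_c)+B_j(\bar z_c,\bar z_c)+R_j(c). \tag{8}$$

Here $\beta_j^0=\alpha_jp_j/\sqrt{\ell_j}$, the vector $\gamma_j=O(1/N)$ is nonrandom, and $L_j$ and $B_j$ are uniformly bounded linear and bilinear maps. The remainder satisfies

$$\|R_j(c)\|_4=O(n^{-3/2}+N^{-1}n^{-1/2})=o(1/n).$$

The event that $\bar z_c$ has norm above $\epsilon/2$ does not affect this bound. It has probability $O(n^{-q})$ for every $q$, and $\|\hat\beta_j(c)\|\le n\|h_c\|$ always.

For $j\in J_0$ we have $p_j'h^0=0$. The first-order perturbation formula for eigenprojections then gives, for $j\in J_0$ and $k\in m_0$,

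$$L_j(A,f)=\frac{p_j}{\ell_j}\Big[p_j'f+\sum_{i\in m_0}\frac{\alpha_i\sqrt{\ell_i}}{\ell_j-\ell_i}\,p_j'Ap_i\Big],\qquad p_j'L_k(A,f)=\frac{\alpha_k\,p_j'Ap_k}{\sqrt{\ell_k}\,(\ell_k-\ell_j)} .$$

Let $F_{it}^\circ=p_i'x_t/\sqrt{\ell_i}$. The difference $F_{it}^\circ-F_{it}$ is $O(N^{-1/2})$ in $L^2$ and bounded in every $L^q$, so it tends to zero in every $L^q$. Substituting $z_t$ in the last display yields

$$L_j(z_t)=\frac{p_j}{\sqrt{\ell_j}}\,u_{jt}^\circ,\qquad \sqrt{\ell_j}\,p_j'\sum_{k\in m_0}L_k(z_t)=-\eta_{jt}^\circ . \tag{9}$$

The variables $u_{jt}^\circ$ and $\eta_{jt}^\circ$ are the centered versions of

$$F_{jt}^\circ y_t+\sum_{k\in m_0}\frac{\alpha_k\ell_k}{\ell_j-\ell_k}F_{jt}^\circ F_{kt}^\circ\qquad\text{and}\qquad\sum_{k\in m_0}\frac{\alpha_k\ell_j}{\ell_j-\ell_k}F_{jt}^\circ F_{kt}^\circ .$$

They differ from $u_{jt}$ and $\eta_{jt}$ by centered i.i.d. variables that tend to zero in $L^2$.

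*Part 2: a third-order bound.* For any uniformly bounded trilinear form $\Gamma$, we claim that

$$\langle\Gamma(\bar z_c,\bar z_c,z_t)\rangle=o_P(g). \tag{10}$$

Let $Y_t=\sum_cw(c,t)\Gamma(\bar z_c,\bar z_c,z_t)$, so that $\|Y_t\|_2\le Kg_t$. Since $t\notin c$ and $\mathrm Ez_t=0$, the Hoeffding decomposition $Y_t=\sum_AY_{t,A}$ involves only sets of periods $A$ with $t\in A$ and $|A|\le3$. By orthogonality,

$$\mathrm E\Big(\sum_tY_t\Big)^2=\sum_A\mathrm E\Big(\sum_{t\in A}Y_{t,A}\Big)^2\le3\sum_t\mathrm EY_t^2\le Kg\max_tg_t=o(g^2).$$

*Part 3: proof of (5) and (6).* Fix $j\in J_0$, so that $\beta_j^0=0$. For every $i\in M$, (8) gives $\hat\beta_i-\beta_i^0=L_i(\bar z_c)+o(n^{-1/2})$ in $L^4$. Apply (10) to the centered part of $x_tx_t'$ and use $\|\Sigma_e/N\|_{op}\to0$. We obtain

$$\langle\hat y_j\,x_t'(\hat\beta_i-\beta_i^0)\rangle=\langle L_j(\bar z_c)'\Sigma^0L_i(\bar z_c)\rangle+o_P(g).$$

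By (9), the case $i=j'$ is (5), and the sum over $i\in m_0$ is $-u_j'G\eta_j+o_P(g)$.

Let $\beta^0=\sum_k\beta_k^0$ and $\varepsilon_t^\circ=y_t-x_t'\beta^0$. To prove (6), it remains to show that $\langle\hat y_j\varepsilon_t^\circ\rangle=u_j'C\xi_j+o_P(\delta)$.

We have $x_t\varepsilon_t^\circ=\phi_t-\Sigma_e\beta^0/N$, where $\phi_t$ is a bounded linear function of $z_t$. The nonrandom part contributes $O_P(\langle n^{-1/2}\rangle/N)=o_P(g)$. Now insert (8) in $\langle\hat\beta_j'\phi_t\rangle$ and consider each term:

- The term $R_j$ contributes $o_P(g)$ by its moment bound.
- The term $B_j$ contributes $o_P(g)$ by (10).
- The term $\gamma_j$ contributes $O_P(\|w\|/N)$. This is $o_P(\|C\|)$, because $w=C'\mathbf 1$ implies $\|w\|\le\sqrt T\|C\|$.
- The term $L_j$ contributes $u_j^{\circ\prime}C\xi_j^\circ$, where $\xi_{jt}^\circ=p_j'\phi_t/\sqrt{\ell_j}$ is centered and $\|\xi_{jt}^\circ-\xi_{jt}\|_2\to0$.

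For centered i.i.d. pairs $(A_t,\tilde A_t)$, the zero diagonal of $C$ gives $\mathrm E(A'C\tilde A)^2\le2\|C\|^2\,\mathrm EA_1^2\,\mathrm E\tilde A_1^2$. The last contribution is therefore $u_j'C\xi_j+o_P(\|C\|)$.

*Part 4: proof of (7).* By (8), $\hat y_i=\alpha_iF_{it}^\circ+O(n^{-1/2})$ in $L^2$ for every $i\in M$. Since $\|w\|^2\le\max_tw_t\to0$, the first two statements follow from Chebyshev's inequality. Finally,

$$\langle\hat y_k(y_t-\hat y_M)\rangle=\sum_tw_t\beta_k^{0\prime}x_t\varepsilon_t^\circ+O_P(\langle n^{-1/2}\rangle)=O_P(\|w\|+1/N+\sqrt g),$$

and $1/N=o(\sqrt g)$ because $g\ge1/T$. □

**Proof of Lemma 6.2.** (a) Add an independent $\mathrm N(0,\epsilon^2)$ variable to $\sum_i\mu_i(Z_i^2-1)$. It suffices to prove the claim for this sum and let $\epsilon\to0$. Its density $f$ is smooth. Its law is self-decomposable, as a sum of independent Gaussian and signed gamma variables, and every self-decomposable law is unimodal (Yamazato, 1978).

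Let $\mathcal E$ be standard exponential, and put

$$k(s)=f(x)-f(x-2s),\qquad\Delta(\mu)=\mathrm Ek(\mu\mathcal E).$$

The characteristic function of the sum is $e^{-\epsilon^2\theta^2/2}\prod_ie^{-\mathrm i\theta\mu_i}(1-2\mathrm i\theta\mu_i)^{-1/2}$. Differentiating it in $\mu_i$ and in $\theta$, and inverting, gives

$$\frac{\partial}{\partial\mu_i}\int_{-\infty}^xf=\Delta(\mu_i),\qquad -xf(x)=\epsilon^2f'(x)+\sum_i\mu_i\Delta(\mu_i).$$

We first show that $\Delta(\mu_0)\ge\Delta(\mu)$ whenever $0<\mu\le\mu_0$ and $\Delta(\mu)>0$. By unimodality, $k$ starts at zero and is nonincreasing and then nondecreasing on $[0,\infty)$. Take $0\le a<\Delta(\mu)$. There is a finite $s_0$ such that $k\le a$ before $s_0$ and $k\ge a$ after it. Hence

$$\int_0^\infty(k(s)-a)e^{-s/\mu_0}ds\ge e^{s_0(1/\mu-1/\mu_0)}\int_0^\infty(k(s)-a)e^{-s/\mu}ds>0 .$$

Thus $\Delta(\mu_0)>a$, and we let $a\uparrow\Delta(\mu)$.

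We next show that $\Delta(\mu_0)\ge0$. Suppose not. By the previous step, $\Delta(\mu_i)\le0$ for every positive $\mu_i$. Also, $f$ exceeds $f(x)$ somewhere to the left of $x$, so $f$ is nonincreasing on $[x,\infty)$. This gives $f'(x)\le0$, and $\Delta(\mu_i)\ge0$ for every negative $\mu_i$. The second identity above now gives $-xf(x)<0$, which contradicts $x\le0$.

Therefore $\Delta(\mu_0)\ge\max\{0,\Delta(\mu_i)\}$ for every positive $\mu_i$. Move the coefficients linearly to their new values. The coefficient $\mu_0$ remains the largest, so the probability has a nonnegative derivative along the path.

(b) Let $\bar\mu=\sum_i\mu_i$. Apply (a) with $x=-\bar\mu$, lowering all the other positive coefficients to zero and raising $\mu_0$ to $\lambda$. The probability is then at most $\mathrm E\Psi(Y)$, where

$$\lambda Y=\lambda-\bar\mu+\sum_{\mu_i<0}|\mu_i|(Z_i^2-1).$$

The condition on $\lambda$ gives $Y\ge0$. By Jensen's inequality, $\mathrm E\Psi(Y)\le\Psi(1-\bar\mu/\lambda)$. □

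**Proof of Lemma 3.1.** The first limit in (7) gives $P(m_0\subset\hat m)\to1$. Expand the square in $CV(m_0\cup J)$ and use (5) and (6). This gives (3), because $2u_j'G\eta_j-u_j'Gu_j=\eta_j'G\eta_j-\xi_j'G\xi_j$.

For (4), we use Lindeberg replacement, as in Mossel, O'Donnell, and Oleszkiewicz (2010). Since $G_{tt}\le g/\underline n$, the diagonal terms of (2) sum to $(v_j-\sigma^2)g+o_P(g)$, in both the original and the Gaussian versions.

For the off-diagonal terms, let $I_t=\sum_s(G_{st}^2+C_{st}^2+C_{ts}^2)$, so that $\sum_tI_t\le2\delta^2$. We have $G_{st}^2\le G_{ss}G_{tt}$, $\ 0\le C_{st}\le g_t$ and $\sum_sC_{st}=w_t$. Hence, by Assumption 2,

$$\max_tI_t\le g^2/\underline n+\max_tw_tg_t+g\max_sg_s=o(\delta^2).$$

Replace the vectors $(\xi_{jt},\eta_{jt})_{j\in J_0}$ by their Gaussian versions one period at a time. The off-diagonal terms are affine in the period-$t$ vector. Their slopes are independent of that vector and have $L^4$ norm $O(I_t^{1/2})$. For any function $\varphi$ with three bounded derivatives, Taylor's formula and the matching first two moments give

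$$\big|\mathrm E\varphi\big((D_j/\delta)_j\big)-\mathrm E\varphi\big((D_j^*/\delta)_j\big)\big|\le K\delta^{-3}\sum_tI_t^{3/2}+o(1)\to0 .$$

It remains to rule out concentration near zero. In the Gaussian version,

$$\|D_j^*\|_2\ge|v_j-\sigma^2|g,\qquad\|\eta_j'G\eta_j-\xi_j'G\xi_j\|_2\le Kg,\qquad\|u_j'C\xi_j\|_2\ge\sigma^2\|C\|.$$

The last inequality uses the nonnegativity of the entries of $C$. Together these give $\delta\le K\|D_j^*\|_2$.

Carbery and Wright (2001) prove that any nonzero polynomial $Q$ of degree at most two in Gaussian variables satisfies $P(|Q|\le\epsilon\|Q\|_2)\le K\sqrt\epsilon$, with an absolute constant. Thus $P(|D_j^*|\le\epsilon\delta)\le K\sqrt\epsilon$. By the comparison above, the same holds asymptotically for $D_j$, and the joint laws of the two sign vectors are asymptotically equal.

By (3), $\hat m=m_0\cup\{j\in J_0:D_j>0\}$ with probability tending to one. Since the $D_j^*$ are independent, (4) follows. □

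**Proof of Theorem 1.** We verify that $\|G\|+\|C\|=o(g)$ in each case.

- Under (S1), $g=1/\kappa$ and $\|C\|^2\le1/(\kappa d)$. Since $0\le a_c'a_{c'}\le1/\kappa$, we also have $\mathrm E\|G\|^2\le\kappa^{-1}\{1/(b\kappa)+1/T\}$.
- Under (S2), let $H=\sum_{n=\kappa}^{T-1}1/n$, which tends to infinity. Then $g=H/d$ and $\|C\|^2=H/d^2$, while $\|G\|^2=d^{-2}\sum_{n,n'}\max(n,n')^{-2}\le2H/d^2$.
- Under (S3), $g=1/\kappa$, $\ \|C\|^2=1/(\kappa d)$ and $\|G\|^2\le2/(\kappa d)$.

In all three cases, $w_t\le1/d=O(g)$ and $g_t\le1/(\kappa d)=o(g)$. Hence Assumption 2 holds and $\delta/g\to1$.

Every bilinear form in (2), (5) and (6) has variance at most $K(\|G\|^2+\|C\|^2)=o(g^2)$. Therefore $D_j/g\xrightarrow{P}v_j-\sigma^2$, and Lemma 3.1 completes the proof. □

**Proof of Theorem 2.** By (4), it suffices to study $P(D_j^*\le0)$ for one $j$ at a time. We drop the index $j$ and rescale so that $\sigma^2+v=1$. Then $\xi=\rho u+\sqrt{\rho(1-\rho)}\,\zeta$, where $u$ and $\zeta$ are independent $\mathrm N(0,I_T)$ vectors, and

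$$D^*=\big\langle(a_c'u)^2+2(a_c'u)(\xi_t-a_c'\xi)\big\rangle,\qquad\mathrm ED^*=(1-2\rho)g .$$

Membership in $J_+$ means $\rho<1/2$. In that case $D^*$ is a Gaussian quadratic form with positive mean. Lemma 6.2(b) gives $P(D^*\le0)\le\Psi(1)$, which proves (a).

*Part 1: proof of (b) when $d\ge\kappa$.* The variable $\kappa D^*$ is the average over splits of forms of the type

$$(1-2\rho)Z_1^2+2\psi Z_1Z_2,\qquad\psi^2=\rho(1-\rho)+\rho\kappa/d, \tag{11}$$

where $Z_1=\sqrt\kappa\,a_c'u$ and $Z_2$ are independent standard normal variables. Each form has one positive eigenvalue, which is at most one because $\psi^2\le2\rho$.

The sum of the positive eigenvalues of a symmetric matrix $A$ equals $\max_{0\le P\le I}\operatorname{Trace}(PA)$, so it is convex in $A$. It is therefore at most one for $\kappa D^*$. Lemma 6.2(b) with $\lambda=1$ gives $P(D^*\le0)\le\Psi(2\rho)$.

*Part 2: a representation for balanced schemes.* Write $\tau=d/\kappa$ and suppose that it is bounded. Here $\rho\in(0,1]$ is arbitrary. For $s\in\mathcal R$, let $\nu_s=a_s-\mathbf 1/T$. Then $a_{s^c}=\mathbf 1/T-\tau\nu_s$ and $\|\nu_s\|^2=1/(T\tau)$.

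The matrix $\Pi=T\tau b^{-1}\sum_{s\in\mathcal R}\nu_s\nu_s'$ annihilates $\mathbf 1$. Its eigenvalues $\pi_i$ are nonnegative and sum to one. With $Z=\mathbf 1'u/\sqrt T$, direct expansion gives

$$TD^*=Q+2Z\sqrt T\,(w-\mathbf 1/T)'\{(1+\tau)\xi-\tau u\},\qquad Q=Z^2+\tau u'\Pi u-2(1+\tau)u'\Pi\xi .$$

Thus $TD^*-Q=O_P(\sqrt{\omega_T})=o_P(1)$. Since $Q-Z^2$ is independent of $Z$ and $\Psi$ is uniformly continuous, $P(D^*\le0)=P(Q\le0)+o(1)$.

Diagonalize $\Pi$, and then the resulting $2\times2$ forms in $(u,\zeta)$. We obtain

$$Q=Z^2+a_+U-a_-V .$$

Here $Z$, $U$ and $V$ are independent, and both $U$ and $V$ are distributed as $\sum_i\pi_iZ_i^2$. The constants $a_\pm\ge0$ satisfy

$$a_+-a_-=\tau-2\rho(1+\tau),\qquad a_+a_-=\rho(1-\rho)(1+\tau)^2. \tag{12}$$

We also have

$$\sum_i\pi_i^2\le\tau(1+\omega_T). \tag{13}$$

To see this, note that $a_s'a_{s'}$ lies in $[0,1/d]$ and has average $\|w\|^2\ge1/T$ over pairs of splits. The average of $(\nu_s'\nu_{s'})^2=(a_s'a_{s'}-1/T)^2$ is therefore at most $\|w\|^2(1/d-1/T)=\|w\|^2/(T\tau)$. Multiplying by $T^2\tau^2$ and using $T\|w\|^2=1+\omega_T$ gives (13).

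*Part 3: proof of (c).* For the Monte Carlo scheme, $\mathrm E\omega_T=\kappa/(bd)\to0$. The matrix $\Pi$ is an average of $b$ independent rank-one projections with mean $(I-\mathbf 1\mathbf 1'/T)/(T-1)$. Hence $\mathrm E\sum_i\pi_i^2\le1/b+1/(T-1)\to0$. For leave-one-out, $\omega_T=0$, and (13) gives $\sum_i\pi_i^2\to0$.

In both cases $U$ and $V$ tend to one in probability. By (12), $Q=Z^2-2\rho+(1-2\rho)\tau+o_P(1)$, which proves (c).

It remains to prove (b) for balanced schemes with $\tau<1$. We show that $P(Q\le0)\le\Psi(2\rho)$ whenever $\rho<1/2$, $\tau<1$ and $\omega_T\le1/5$.

*Part 4: the case $a_-\le4\rho(1+\tau)$.* By (12), $\mathrm EQ=(1-2\rho)(1+\tau)>0$ and

$$(1-a_+)(1+a_-)=1-\tau+\rho(1+\tau)\{2-(1-\rho)(1+\tau)\}\ge0 .$$

So $a_+\le1$, and $Z^2$ has the largest coefficient in $Q$. If $a_+\le\tau$, Lemma 6.2(b) with $\lambda=1+\tau$ gives the result.

If $a_+>\tau$, use Lemma 6.2(a) to lower $a_+$ by $\tau$ and raise the coefficient of $Z^2$ by $\tau$. This yields

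$$P(Q\le0)\le\mathrm E\Psi\Big(\frac{a_-V-(a_+-\tau)U}{1+\tau}\Big)=\mathrm E\Psi(A+B),$$

where, by (12),

$$A=\rho(U+V),\qquad B=\Big(\frac{a_-}{1+\tau}-\rho\Big)(V-U).$$

The coefficient in $B$ lies between $\rho$ and $3\rho$, so $|B|\le3A$. It follows that

$$\Psi(A+B)+\Psi(A-B)\le2\Psi(A).$$

Indeed, if $|B|\le A$, this is concavity. Otherwise one term is zero and the other is at most $\Psi(4A)\le2\Psi(A)$.

Exchanging $U$ and $V$ preserves their joint law and changes the sign of $B$. Hence $\mathrm E\Psi(A+B)\le\mathrm E\Psi(A)$, which is at most $\Psi(2\rho)$ by Jensen's inequality.

*Part 5: the case $a_->4\rho(1+\tau)$.* The first equation in (12) now gives $a_+>\tau+2\rho(1+\tau)$ and $a_+>a_-/2$. The second then gives $1-\rho>8\rho+4\tau/(1+\tau)$. Therefore

$$\rho<\tfrac19,\qquad\tau<\tfrac13,\qquad\tau a_-\le a_+a_-\le\rho(1+\tau)^2\le\rho\big(1+\tfrac73\tau\big)\le\tfrac{16}9\rho. \tag{14}$$

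Put $a_0=\min(a_+,2a_-)$ and $W=2\rho+a_0U-a_-V$. Then $Q\ge Z^2-2\rho+W$. By (13), $\operatorname{Var}W\le\frac{12}5\tau(a_0^2+a_-^2)$. We claim that

$$\operatorname{Var}W\le16\rho\,\mathrm EW. \tag{15}$$

If $a_0=2a_-$, then $\mathrm EW=2\rho+a_-$. By (14), $12\tau a_-\le4a_-$ and $16\tau a_-\le32\rho$, so

$$\operatorname{Var}W\le12\tau a_-^2\le12\rho a_-+28\rho\tau a_-\le16\rho a_-+32\rho^2=16\rho\,\mathrm EW .$$

If $a_0=a_+$, then $\mathrm EW=(1-2\rho)\tau\ge\frac79\tau$. The ratio $a_+/a_-$ lies in $[\frac12,2]$, so $a_+^2+a_-^2\le\frac52a_+a_-$. Hence

$$\operatorname{Var}W\le6\tau a_+a_-\le\tfrac{32}3\rho\tau\le16\rho\,\mathrm EW .$$

This proves (15).

Let $L=\Psi(2\rho)/\Psi'(2\rho)$. Since $\Psi(x)/\sqrt x$ is nonincreasing, $L\ge4\rho$, so $\operatorname{Var}W\le4L\,\mathrm EW$. The positive part of the tangent line to $\Psi$ at $2\rho$ lies above $\Psi$ on the whole real line. Thus

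$$P(Q\le0)\le\mathrm E\Psi(2\rho-W)\le\Psi'(2\rho)\,\mathrm E\max(L-W,0).$$

Finally, we use the mean–variance bound of Scarf (1958), which follows from $\max(Y,0)=(Y+|Y|)/2$ and the Cauchy–Schwarz inequality:

$$\mathrm E\max(L-W,0)\le\tfrac12\Big\{L-\mathrm EW+\sqrt{(L-\mathrm EW)^2+\operatorname{Var}W}\Big\}\le L .$$

Therefore $P(Q\le0)\le\Psi(2\rho)$. □

**Proof of Theorem 3.** Let $j\in J_0$. By (5), (6) and the variance bounds in the proof of Theorem 1,

$$\langle\hat y_j(\hat y_M-y_t)\rangle=u_j'G\xi_j-u_j'C\xi_j+o_P(g)=\sigma^2g+o_P(g),$$

and $\langle\hat y_j^2\rangle=(\sigma^2+v_j)g+o_P(g)$. Hence $\hat\rho_j\xrightarrow{P}\rho_j>0$.

For $k\in m_0$, (7) and $\|w\|^2\le1/d=O(g)$ give $\hat\rho_k=O_P(\sqrt g)$. Since $g\to0$, the cutoff $g^{1/4}$ separates the two groups with probability tending to one. □
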